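# Pairwise compatibility, conditioning and the RIP for positive conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Pairwise compatibility of marginal distributions guarantees a joint distribution exactly under the running intersection property (RIP). We prove a counterpart for conditional distributions, where the spaces range over all finite sets and both conditionals and joints are strictly positive. For arbitrary sets of conditioned and conditioning variables, we characterise when pairwise compatibility implies compatibility and continues to do so after any variables are observed. The collection must split into pieces that have at most two members or satisfy a strengthened RIP, and this can be recognised in polynomial time. The clause about observations cannot be omitted in general. It can be omitted for a class that includes all mixtures of marginals and single-variable conditionals.

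## 1 Introduction

Suppose that each of several sources gives the distribution of some variables conditional on others. The *compatibility problem* asks whether one joint distribution induces all of them. An obvious necessary test compares the sources two at a time. We ask for which sets of conditioned and conditioning variables this test is also sufficient.

For marginals the answer is classical: the sets of variables must satisfy the *running intersection property* [1,2,3,4]. Gyssens [5] treated tests on larger groups of relations by means of hinge decompositions. Miranda and Zaffalon [6,7] extended the classical theorem to unconditional sets of desirable gambles. For conditional assessments they decide compatibility by propagation on a join tree, after a decomposition by coherence graphs [8]. This leaves open when comparing pairs would have been enough. RIP is not sufficient for that (Example 1), and Bayesian networks show that it is not necessary.

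A second classical case is that of strictly positive *full* conditionals, each of which involves all the variables. Here pairwise conditions suffice because of the factorisation arguments behind the Hammersley–Clifford theorem [9,10,11,12]. There are also algebraic criteria and algorithms for checking given numerical tables [13,14,15]. Recently, Biesel et al. [16] found a topological criterion for pairwise agreement to imply a common prior when each agent conditions on a single event, and Emerson [17] studied the complexity of compatibility for succinctly encoded conditionals. We know of no structural criterion for general conditional tables that covers both classical cases.

In this paper we give one for precise, strictly positive distributions on finite spaces. We introduce the *running contact property*, a strengthening of RIP, and prove three results.

- Under the running contact property, pairwise compatibility implies compatibility (Theorem 1).
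- Pairwise compatibility suffices on all finite spaces, both before and after observing any variables, if and only if the collection splits into pieces that have this property or have at most two members (Theorem 2). No restriction is placed on the sets of variables.
- The clause about observations can be dropped if tables that have several conditioned variables, and share one of them, always have the same conditioning set (Theorem 3). This gives, in particular, a complete answer for dependency networks.

Section 2 fixes the notation. Section 3 proves sufficiency, and Section 4 proves the characterisations. Section 5 states what remains open.

## 2 Preliminary concepts

### 2.1 Conditional tables and compatibility

Let $N$ be a finite set of variables with finite non-empty spaces $\mathcal X_v$, and write $\mathcal X_S:=\times_{v\in S}\mathcal X_v$. Throughout, a *distribution* is a strictly positive probability mass function.

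A *collection* $J$ is a finite indexed family of *templates* $O_j|I_j$. The *outputs* $O_j$ and the *inputs* $I_j$ are disjoint subsets of $N$, and $S_j:=O_j\cup I_j$ is the *scope*. For $L\subseteq J$ put $S_L:=\cup_{j\in L}S_j$. We allow $O_j=\emptyset$; such a template imposes no constraint.

A *table* for $j$ is a strictly positive conditional mass function $P_j(x_{O_j}|x_{I_j})$. We write $p[j]$ for the table induced by a distribution $p$. It does not change when $p$ is *reweighted* by a positive function of $x_{I_j}$, that is, multiplied by it and normalised.

Tables are *compatible* when some distribution, called a *joint*, induces them all. In terms of gambles, Stiemke's theorem shows that this holds exactly when no sum of conditionally fair gambles is non-positive and non-zero. We say that $J$ has the *pairwise property* when, for every choice of finite spaces, pairwise compatible tables for $J$ are compatible.

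*Example 1.* Take binary variables and the templates $a$, $b|a$ and $b$. Let $a$ be uniform, let $b=a$ with conditional probability $3/4$, and let the third table give $b=1$ probability $2/3$. Any two tables are compatible, but the first two force $b$ to be uniform. ♦

Template $j$ *covers* a set $Y$ if $Y\subseteq S_j$, and *fixes* it if $Y\subseteq I_j$. It *governs* $Y$ if it covers $Y$ without fixing it. For $Y\subseteq N$ and $\emptyset\ne B\subseteq Y$, let
$$J_Y:=\{j\in J: Y\subseteq S_j\},\qquad G(B,Y):=\{j\in J_Y: B\not\subseteq I_j\},\qquad G(B):=G(B,B).$$
Thus $G(B)$ is the set of governors of $B$.

When the variables in $Y$ are observed, the tables that can be updated on their own by Bayes' rule are those in $J_Y$. The updated tables have the templates
$$J/Y:=\{(O_j\setminus Y)\,|\,(I_j\setminus Y): j\in J_Y\}.$$
Note that $J_\emptyset=J/\emptyset=J$. Deleting variables from all templates preserves the pairwise property, since it amounts to giving them one-point spaces.

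### 2.2 Marginals and RIP

The scopes satisfy RIP if they can be ordered so that each meets the union of its predecessors inside one predecessor. Equivalently, they have a *join tree*: a tree on $J$ in which every non-empty $J_Y$ is a subtree [3]. Mass functions $m_j$ on the spaces $\mathcal X_{S_j}$ are *consistent* when any two have the same marginal on their common variables.

We use the following classical theorem [1,2,4].

- Under RIP, consistent distributions are the marginals of a distribution. Strict positivity follows from the usual product formula.
- Without RIP, there are finite spaces and consistent mass functions that are not the marginals of any mass function.

In the second statement we may take the mass functions strictly positive. The extendable families form a closed set, so it suffices to mix each member with a small multiple of the uniform distribution.

## 3 Compatibility of conditional tables

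Draw an *arrow* $j\to k$ when $I_k\subseteq S_j$. Two templates are *in contact* when there are arrows in both directions, that is, when
$$I_j\cup I_k\subseteq S_j\cap S_k.$$
A set of templates is *strongly connected* if it is so under the arrows between its members. It is *connected* if it is connected under the contacts between its members. The empty set counts as both.

**Definition 1.** A collection $J$ has the *running contact property* (RCP) if

- (R1) its scopes satisfy RIP;
- (R2) $J$ is connected;
- (R3) $G(B,Y)$ is connected whenever $\emptyset\neq B\subseteq Y$.

We shall often use the following fact:
$$\text{a template in contact with one that fixes } Y \text{ covers } Y. \tag{1}$$

**Lemma 1.** *If $J$ has RCP, then so does every $J_Y$.*

*Proof.* Conditions (R1) and (R3) are inherited. If all templates fix $Y$, then $J_Y=J$. Otherwise, follow a contact path from any $j\in J_Y$ until it first reaches a template that does not fix $Y$. By (1), this path stays in $J_Y$ and ends in $G(Y)$, which is connected. ∎

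For $I_j\subseteq W\subseteq S_j$, let $P_j^W$ be the table $P_j$ summed over $x_{S_j\setminus W}$. For $j,k$ in contact, put
$$\rho_{jk}:=\log P_j^W-\log P_k^W,\qquad W=S_j\cap S_k.$$
If $p$ is a joint for these two tables, then $\rho_{jk}=\log p(x_{I_k})-\log p(x_{I_j})$. Pairwise compatibility therefore implies a factorisation condition of the type of Arnold and Press [11]:
$$\rho_{jk}\text{ is a function of }x_{I_j}\text{ plus a function of }x_{I_k}. \tag{2}$$

**Theorem 1.** *Let $J$ have RCP. Strictly positive tables for $J$ on finite spaces have a strictly positive joint if and only if (2) holds for every pair in contact. In particular, $J$ has the pairwise property.*

*Proof.* Only sufficiency remains. We use the interaction decomposition familiar from [10,14]. Fix a point $o\in\mathcal X_N$, and for $f:\mathcal X_N\to\mathbb R$ let
$$f^B(x):=\sum_{A\subseteq B}(-1)^{|B\setminus A|}f(x_A,o_{N\setminus A}).$$
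The maps $f\mapsto f^B$ are mutually annihilating linear projections whose sum is the identity. Moreover, $f$ depends only on $x_W$ if and only if $f^B=0$ for all $B\not\subseteq W$.

A *potential* on $J_Y$ is a family of functions $u_j:\mathcal X_N\to\mathbb R$ such that
$$u_k-u_j=\rho_{jk} \tag{3}$$
for every contact inside $J_Y$. We construct one by downward induction on $Y$. Assume that potentials exist for all proper supersets of $Y$; for $Y=N$ this assumes nothing. Call a pair $j,k\in J_Y$ *thick* if $S_j\cap S_k\neq Y$.

*Step 1: solving (3) for thick contacts.* For each $v\notin Y$ choose a potential $(u_{v,j})_j$ on $J_{Y\cup\{v\}}$. For each thick pair $j,k$, Lemma 1 gives a contact path from $j$ to $k$ inside $J_{S_j\cap S_k}$. Let $\sigma_{jk}$ be the sum of $\rho$ along it. Then
$$\sigma_{jk}=u_{v,k}-u_{v,j}\quad\text{for every }v\in (S_j\cap S_k)\setminus Y.$$
Take a join tree of $J_Y$, and choose functions $u_j$ with $u_k-u_j=\sigma_{jk}$ on its thick edges.

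Given a thick contact $j,k$, pick $v\in(S_j\cap S_k)\setminus Y$. The tree path from $j$ to $k$ lies in $J_{Y\cup\{v\}}$. Summing along it gives $u_k-u_j=u_{v,k}-u_{v,j}=\rho_{jk}$.

*Step 2: making the functions local.* Let $C$ be a component of the graph of thick contacts, and let $B\not\subseteq Y$. We claim that $u_j^B$ is the same for all $j\in C$ that do not fix $B$.

By (2) and (3), $u_j^B=u_k^B$ across any thick contact where neither template fixes $B$. The set $G(B,Y\cup B)$ is connected by such contacts, so all its members give the same function. Now take a path of thick contacts between two templates that do not fix $B$. By (1), every maximal run of templates that fix $B$ is preceded and followed by members of $G(B,Y\cup B)$. This proves the claim.

For each $B\not\subseteq Y$ that some member of $C$ does not fix, subtract the common function from all $u_j$ with $j\in C$. Do this in every component. Equation (3) still holds for thick contacts, and $u_j$ now depends only on $x_{I_j\cup Y}$.

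*Step 3: the remaining contacts.* Put $m_j:=e^{u_j}P_j$, a positive function on $\mathcal X_{S_j}$. For a contact $j,k$ in $J_Y$, the set $W=S_j\cap S_k$ contains $I_j\cup Y$, so the $W$-marginal of $m_j$ is $e^{u_j}P_j^W$. Hence (3) holds for this contact exactly when $m_j$ and $m_k$ have the same $W$-marginal.

All $m_j$ in a component $C$ therefore have the same $Y$-marginal $g_C$. Subtract $\log g_C$ from the functions $u_j$ with $j\in C$. Now every $m_j$ has $Y$-marginal identically $1$. This gives (3) for the contacts with $W=Y$ and completes the induction.

For $Y=\emptyset$, each $u_j$ depends only on $x_{I_j}$. Thus $m_j$ is a distribution with table $P_j$. Distributions in contact agree on their common variables. Since $J_{S_j\cap S_k}$ is connected, so do any $m_j$ and $m_k$. By (R1) and the classical theorem, they have a joint. ∎

*Example 2.* If all templates are in contact with each other, RCP reduces to RIP. This happens for marginals. It also happens for full conditionals, where RIP is automatic, so Theorem 1 contains both classical cases.

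The theorem also applies to $\{ac|b,\ bd|a,\ cd|ab\}$, and to
$$\{ab,\ ac,\ bc,\ ab|c,\ ac|b,\ bc|a\}.$$
In the latter collection, the only pairs not in contact are $ab$ with $ab|c$ and its two symmetric versions. The three marginals form a cycle, and no table specifies the distribution of $(a,b,c)$. Nevertheless, comparing pairs is enough. ♦

## 4 Graphical decomposition and the pairwise property

### 4.1 Splits

We use two ways of cutting a collection. The first is in the spirit of coherence graphs [8], and the second adapts the hinges of [5].

**Definition 2.** A *split* of $J$ is a pair $(L,R)$ of proper subsets with $L\cup R=J$ that is of one of the following kinds.

- *Free:* $L\cap R=\emptyset$, and every member of $R$ fixes $S_L\cap S_R$.
- *Hinged at $h$:* $L\cap R=\{h\}$, $S_L\cap S_R=S_h$, and every member of $R$ fixes $I_h$.

A collection is *prime* if it has no split. Splitting repeatedly until all pieces are prime gives a *prime decomposition*.

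For instance, a Bayesian network decomposes into single templates by free splits.

**Proposition 1.** *Let $(L,R)$ be a split of $J$ and let $Y\subseteq N$. Then $J_Y$ has the pairwise property if and only if $L_Y$ and $R_Y$ have it. The same holds for $J/Y$, $L/Y$ and $R/Y$.*

*Proof.* First let $Y=\emptyset$, and put $W=S_L\cap S_R$. Take distributions $p$ and $q$, with $p[h]=q[h]$ in the hinged case, and glue them into
$$p(x_{S_L})\,q(x_{S_R\setminus W}|x_W).$$
The marginal on $S_L$ is that of $p$. The marginal on $S_R$ is that of $q$ multiplied by $p(x_W)/q(x_W)$, and this ratio depends only on variables fixed by all of $R$. So the glued distribution has the tables of $p$ on $L$ and those of $q$ on $R$. This proves the "if" part.

Conversely, take pairwise compatible tables on one side. Give the other side the tables of a single distribution, chosen to induce $P_h$ in the hinged case. Gluing shows that the enlarged family is pairwise compatible. It therefore has a joint, and so does the original family.

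Now let $Y$ be arbitrary. If one of $L_Y,R_Y$ is empty or equals $\{h\}$, then $J_Y$ is the other and there is nothing to prove. Otherwise $Y\subseteq W$, and $(L_Y,R_Y)$ is a split of $J_Y$. It remains a split after the variables in $Y$ are deleted. ∎

We can now state the main result.

**Theorem 2.** *Let $J$ be any collection of templates. For strictly positive tables and joints on arbitrary finite spaces, the following are equivalent.*

- *(a) $J/Y$ has the pairwise property for every $Y\subseteq N$.*
- *(b) $J_Y$ has the pairwise property for every $Y\subseteq N$.*
- *(c) In some, equivalently every, prime decomposition of $J$, each piece with more than two templates has RCP.*

*Condition (c) can be decided in time polynomial in $|N|+|J|$.*

The next two subsections develop the necessary conditions and then prove the theorem.

### 4.2 Consequences of the pairwise property

To *attach* a new variable $y$ to a non-empty set $A\subseteq N$ means to make it an input of the templates that fix $A$ and an output of those that govern $A$. It does not appear in the other templates. This leaves all arrows unchanged. The next lemma uses ordinary additive secret sharing.

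**Lemma 2.** *Attaching a variable preserves the pairwise property.*

*Proof.* Identify the space of $y$ with a cyclic group $H$, and give each $v\in A$ an extra coordinate $s_v\in H$. Lift a distribution $p(x,y)$ to
$$\hat p(x,s):=|H|^{1-|A|}\,p\Big(x,\sum_{v\in A}s_v\Big).$$
Any proper subfamily of the $s_v$ is uniform and independent of $(x,y)$, where $y=\sum s_v$. Hence $\hat p[j]$ is $p[j]$, with $\sum s_v$ substituted for $y$, times a constant that does not depend on $p$. This defines a lift of tables, and it preserves pairwise compatibility.

Suppose that the lifted tables have a joint, and consider the law of $(x,\sum s_v)$ under it. Given $x_{I_j}$ and $s_{A\cap I_j}$, the outputs of the enlarged template $j$ have law $P_j$. This law depends only on the enlarged inputs, so it is also the conditional law given those inputs. We have thus obtained a joint for the original tables. ∎

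The following uniqueness argument is closely related to the convergence of conditional updating along cycles [15].

**Lemma 3.** *Let $D$ be a non-empty strongly connected set of templates, and let $Z=\cap_{j\in D}I_j$. If two consistent families of distributions $(m_j)_{j\in D}$ and $(m'_j)_{j\in D}$ induce the same tables, then each $m_j/m'_j$ depends only on $x_Z$.*

*Proof.* The ratio $f_j=m_j/m'_j$ equals the ratio of the $I_j$-marginals. If $i\to j$, then $f_j$ is the conditional expectation of $f_i$ given $x_{I_j}$ under $m'_i$. Hence $E_{m'_j}(f_j^2)\le E_{m'_i}(f_i^2)$, with equality only if $f_i=f_j$ everywhere.

Every arrow in $D$ lies on a directed cycle, so all the $f_j$ are the same function on $\mathcal X_N$. It depends only on $x_{I_j}$ for each $j$, and hence only on $x_Z$. ∎

**Proposition 2.** *Let $J$ have the pairwise property.*

- *(i) If $J$ is strongly connected, its scopes satisfy RIP.*
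- *(ii) If $k,j\in G(B)$ and there is a directed path from $k$ to $j$, then there is one inside $G(B)$.*

*Proof.* (i) Let $Z=\cap_j I_j$. If the scopes fail RIP, so do the sets $S_j\setminus Z$. Give the variables in $Z$ one-point spaces, and take consistent distributions $m_j$ with no common extension. Their tables are pairwise compatible. By Lemma 3, any joint for these tables would have the $m_j$ as marginals, a contradiction.

(ii) Let $K$ be the set of templates reachable from $k$ inside $G(B)$, and let $D=G(B)\setminus K$. Suppose that $j\in D$. No member of $K$ covers $I_i$ for any $i\in D$, so these sets $I_i$ are non-empty.

Attach a binary variable $b$ to $B$, and a binary variable $y_i$ to $I_i$ for each $i\in D$. Then delete all the original variables. The resulting collection has the pairwise property, and every member of $K$ has become the unconditional template $b$.

Let $q$ make $b$ uniform and make the $y_i$ conditionally independent given $b$, each equal to $b$ with probability $3/4$. Give each template $t\notin K$ the table $q[t]$. Give each member of $K$ the table $r$ with $r(b=1)=2/3$. Each $q[t]$ is compatible with $r$:

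- if $t\in D$, reweight $q$ by a function of $y_t$, which can give $b=1$ any probability in $(1/4,3/4)$;
- if $t$ fixes $B$, reweight $q$ by a function of $b$;
- if $t$ does not cover $B$, use $r(b)q(y)$.

So the tables are pairwise compatible, and they have a joint $p$.

On the given path from $k$ to $j$, let $t_1,\dots,t_m=j$ be the templates after the last member of $K$. In the new collection $I_{t_1}\subseteq\{b\}\subseteq S_j$, so $j\to t_1$.Thus $t_1,\dots,t_m$ is strongly connected. Its members have no common input, because $b\notin I_j$. Lemma 3 gives $p(b=1)=q(b=1)=1/2$, which contradicts the table of $k$. ∎

### 4.3 Prime collections

Let $J$ have at least two templates and no free split. We use parity constraints in the style of Tseitin [18]; see [4] for their use with marginals. Put
$$\mathcal X_v:=\Big\{x_v\in\mathbb F_2^{J_{\{v\}}}:\sum_j x_v(j)=0\Big\},\qquad \delta_j(x):=c_j+\sum_{v\in S_j}x_v(j),$$
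where the constants satisfy $\sum_jc_j=1$ in $\mathbb F_2$. Then $\sum_j\delta_j(x)=1$ for every $x$.

For $v\in S_j\cap S_k$ and $j\ne k$, a *flip at $v$* adds $1$ to $x_v(j)$ and to $x_v(k)$. It is a translation of $\mathcal X_N$ that changes $\delta_j$ and $\delta_k$ and no other $\delta_i$.

Say that a distribution $p$ *obeys* $j$ if $p(\delta_j=1|x_{I_j})<1/|J|$ for all $x_{I_j}$. When variables have been attached, we condition on the enlarged inputs. Whether $p$ obeys $j$ depends only on $p[j]$, and the distributions obeying $j$ form an open convex set. By the union bound,
$$\text{no distribution obeys every template.} \tag{4}$$

Write $j\Rightarrow k$ if $j\neq k$ and there is a sequence of templates from $j$ to $k$ in which consecutive scopes share a variable outside $I_j$. Composing flips along the sequence changes $\delta_j$ and $\delta_k$, and leaves $x_{I_j}$ and all other $\delta_i$ unchanged.

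**Lemma 4.** *The digraph $\Rightarrow$ is strongly connected. For non-empty $E\subseteq J$, let $d_E(j)$ be the distance from $j$ to $E$ in this digraph, and put*
$$w_E(x):=\prod_{j:\,\delta_j(x)=1}\theta^{\,d_E(j)}.$$
*For any fixed positive function $g$ and all sufficiently small $\theta>0$, the distribution proportional to $g\,w_E$ obeys every $j\notin E$.*

*Proof.* Suppose that $R\neq J$ is a strong component with no outgoing edge. Let $v\in S_k\cap S_t$, with $k\in R$ and $t\notin R$. Then $v\in I_k$, since otherwise $k\Rightarrow t$. If $j\in R$ and $j\Rightarrow k$, then also $v\in I_j$, since otherwise $j\Rightarrow t$. Repeating the argument shows that every member of $R$ has $v$ as an input. So $(J\setminus R,R)$ is a free split, a contradiction.

For $j\notin E$, choose $k$ with $j\Rightarrow k$ and $d_E(k)=d_E(j)-1$. The corresponding translation preserves $x_{I_j}$. For $\theta\le1$, it takes each point with $\delta_j=1$ to a point with $\delta_j=0$ where $w_E$ is at least $1/\theta$ times as large. The conditional probability of $\delta_j=1$ is therefore at most $\theta\max g/\min g$. ∎

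**Proposition 3.** *A prime collection with at least three templates and the pairwise property is strongly connected under $\to$.*

*Proof.* Suppose not. Let $D$ be a strong component with no incoming arrow, and put
$$K:=J\setminus D,\qquad Z:=\cap_{j\in D}I_j,\qquad T:=S_D\cap S_K.$$
No member of $K$ covers $I_j$ for any $j\in D$, so these sets $I_j$ are non-empty. Call $j\in D$ a *root* if $I_j=Z$. We work on the parity spaces above.

*Step 1: only the roots need to be tested.* Let $q$ and $r$ be distributions such that $q[j]$ is compatible with $r[k]$ for every root $j$ and every $k\in K$. We claim that the tables $q[j]$ for $j\in D$ and $r[k]$ for $k\in K$ have a joint.

For each non-root $j\in D$, attach to $I_j$ a variable $y_j$ with space $\mathcal X_N$. Extend $q$ to $\tilde q$ as follows. Given $x$, the $y_j$ are independent; each is a copy of $x$ with probability $1-\eta$, and is drawn uniformly otherwise. Assign the tables $\tilde q[j]$ on $D$. The templates in $K$ contain no new variable and keep their tables.

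Pairs inside $D$ or inside $K$ are compatible. Consider $j\in D$ and $k\in K$.

If $j$ is not a root, let $f=r/q$ and let $\bar f$ be its uniform average. Reweight $\tilde q$ by
$$\frac{f(y_j)-\eta\bar f}{1-\eta},$$
which is positive for small $\eta$. This preserves the table of $j$ and turns the law of $x$ into $r$.

If $j$ is a root, it has no new input. Take a joint $p$ for $q[j]$ and $r[k]$. Then $p(x)\tilde q(y|x_{S_j})$ is a joint for $\tilde q[j]$ and $r[k]$.

By Lemma 2, all these tables have a joint $\tilde p$. The common inputs of $D$ are still $Z$. By Lemma 3, the ratio of the marginals of $\tilde p$ and $\tilde q$ on each enlarged scope in $D$ depends only on $x_Z$. Summing out the $y_j$ proves the claim.

If there were no root, we could apply the claim with $q$ obeying all of $D$ and $r$ obeying all of $K$. Such distributions exist by Lemma 4, and this would contradict (4).

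So there is a root $e$. In particular, for each $k\in K$ some variable of $Z$ lies outside $S_k$. A flip at that variable can change any two of the $\delta_j$ with $j\in D$ without changing $x_{S_k}$.

*Step 2: the case $K=\{k\}$.* Here $|D|\ge2$. No root $j$ covers $T$, since otherwise $(\{j,k\},D)$ would be a split hinged at $j$.

Take $q\propto w_K$ and $r\propto\theta^{\delta_k}$, reading $\delta_k$ as $0$ or $1$. For small $\theta$, the distribution $q$ obeys all of $D$. Also $r$ obeys $k$, because some translation changes $\delta_k$ and preserves $x_{I_k}$.

The marginal of $q$ on $S_k$ depends only on $\delta_k$. Indeed, $w_K$ is a function of $(\delta_j)_{j\in D}$. For fixed $x_{S_k}$, the flips just described show that this vector takes every value of sum $1+\delta_k$ equally often. The marginal of $r$ on $S_k$ also depends only on $\delta_k$.

For a root $j$, a flip at a variable of $T\setminus S_j$ changes $\delta_k$. So $q$ and $r$ both have the uniform marginal on $S_j\cap S_k$, and $q[j]$ is compatible with $r[k]$. Step 1 now contradicts (4).

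*Step 3: the case $|K|\geq2$.* Let $M:=\{k\in K:T\subseteq S_k\}$. For $k\in M$, neither $(K,D\cup\{k\})$ nor $(D\cup\{k\},K)$ is a split. Hence
$$I_k\not\subseteq Z,\qquad\text{and}\qquad I_k\not\subseteq I_{t(k)}\text{ for some }t(k)\in K.$$
Attach a binary variable $y_k$ to $I_k$ for each $k\in M$. It is an input neither of the root $e$ nor of $t(k)$.

For each template $i$, use Lemma 4 to choose a distribution $p_i(x)$ that obeys all the other templates. Define $r(x,y)$ as follows. The $y_k$ are independent, and each equals $1$ with probability $\eta$. Given $y$, the law of $x$ is $p_{t(k)}$ if $y$ is the $k$-th unit vector, and $p_e$ otherwise.

For small $\eta$, the distribution $r$ obeys every $t\in K$. To see this, condition on the new inputs of $t$. If they are all zero, the law of $x$ tends to $p_e$ as $\eta\to0$. Otherwise it is a mixture of distributions $p_i$ with $i\ne t$, because $y_k$ is not an input of $t(k)$.

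Next, for each $k\in K$, we construct a distribution $r_k$ that has $r_k[k]=r[k]$ and obeys all of $D$.

- Let $k\in M$. Reweight $r$ by a function of $y_k$ so that $y_k=1$ has probability $1-\eta$. Every member of $D\setminus\{e\}$ is obeyed for each value of $y$. The root $e$ has no new input, and the law of $x$ tends to $p_{t(k)}$. So $e$ is obeyed too when $\eta$ is small. Fix an $\eta$ small enough for all these requirements.
- Let $k\notin M$. A flip at a variable of $T\setminus S_k$ can change exactly one $\delta_j$ with $j\in D$. Together with the flips in $Z\setminus S_k$, this shows that, for fixed $x_{S_k}$, the vector $(\delta_j)_{j\in D}$ takes all values equally often. Hence
$$r_k(x,y)\propto r(x_{S_k},y)\,w_K(x)$$
has the same $(x_{S_k},y)$-marginal as $r$. By Lemma 4, applied for each $y$, it obeys all of $D$ when $\theta$ is small.

By openness, there are distributions $q_1,\dots,q_\ell$ that obey all of $D$ and whose convex hull contains every $r_k$ in its interior. So each $r_k$ can be written as $\sum_z\lambda_{k,z}q_z$ with all $\lambda_{k,z}>0$.

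Attach a variable $z\in\{1,\dots,\ell\}$ to $Z$. It is an input of every member of $D$ and appears in no member of $K$. Give $j\in D$ the table that equals $q_z[j]$ at input $z$, and give $k\in K$ the table $r[k]$.

The tables on $K$ are compatible. Those on $D\cup\{k\}$ have the joint $\lambda_{k,z}q_z(x,y)$. The family is therefore pairwise compatible, and by Lemma 2 it has a joint. This joint obeys every template, contradicting (4). ∎

**Lemma 5.** *If $J$ has no free split and satisfies (R1) and (R3), then it satisfies (R2).*

*Proof.* For a contact component $D$, let $Z_D:=\cap_{j\in D}I_j$. Suppose that a member of $D$ covers a set $C\not\subseteq Z_D$. Following a contact path towards a member that does not fix $C$, we see from (1) that $D$ contains a governor of $C$.

Suppose there are several components, and take a join tree. Consider a tree edge $jk$ whose ends lie in different components, and let $C=S_j\cap S_k$. The governors of $C$ lie in at most one component, by (R3). So $C\subseteq Z_D$ for the component $D$ of at least one end. Orient the edge towards such an end.

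Contract all the unoriented edges. The resulting oriented tree has a vertex with all its edges pointing inwards. This vertex represents a proper subtree $R$ contained in one component $D$. By the join tree property, $S_R\cap S_{J\setminus R}$ is the union of the sets $C$ on these edges, so it is contained in $Z_D$. Then $(J\setminus R,R)$ is a free split, a contradiction. ∎

*Proof of Theorem 2.* If (c) holds for some prime decomposition, then (b) follows from Lemma 1, Theorem 1 and Proposition 1. Deleting variables shows that (b) implies (a).

Assume (a). By Proposition 1, every piece of every prime decomposition satisfies (a). We may therefore suppose that $J$ is prime with at least three templates, and must prove RCP. By Propositions 3 and 2(i), $J$ is strongly connected and satisfies (R1).

We first show that each $G(B,Y)$ is strongly connected. Its members govern $Y$. By Proposition 2(ii), there is a directed path from any one of them to any other inside $G(Y)\subseteq J_{Y\setminus B}$. Passing from $J_{Y\setminus B}$ to $J/(Y\setminus B)$ changes no arrow, and the governors of $B$ in the latter collection are exactly $G(B,Y)$. Applying Proposition 2(ii) to that collection gives a path inside $G(B,Y)$.

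Now fix $B$. We prove by downward induction on $Y$ that $G(B,Y)$ is connected. If an arrow $j\to k$ joins two different contact components of $G(B,Y)$, then $S_j\cap S_k=Y$ by the induction hypothesis. Hence $I_k\subseteq Y$.

If there were several components, strong connectivity would give an arrow into each. Each would then contain a template with $I_k\subseteq Y\subseteq S_k$. Any two such templates are in contact, a contradiction. This proves (R3), and Lemma 5 gives (R2).

It remains to bound the complexity. For $|J|\ge2$, a free split exists exactly when $\Rightarrow$ is not strongly connected. One direction is in the proof of Lemma 4; for the other, no edge of $\Rightarrow$ leaves the side $R$ of a free split.

To find a split hinged at $h$, group the other templates into classes joined by variables outside $S_h$. Such a split exists exactly when there are at least two classes and all members of some class fix $I_h$. We only need to split pieces with at least three templates. Each such split decreases the sum of $(|D|-1)^2$ over the pieces $D$, so at most $|J|^2$ splits are made.

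Conditions (R1) and (R2) can be checked in polynomial time [3]. For (R3), take $j,k\in G(B,Y)$ and choose $v\in B\cap O_j$ and $w\in B\cap O_k$. Then
$$j,k\in G(\{v,w\},S_j\cap S_k)\subseteq G(B,Y).$$
It is therefore enough to check at most $|N|^2|J|^2$ sets of this form. ∎

### 4.4 The pairwise property without observations

In Theorem 2(a), the case $Y=\emptyset$ does not always imply the others.

*Example 3.* The collection $J=\{ab,\ ac,\ bc,\ bc|a,\ ac|b\}$ has the pairwise property. Given pairwise compatible tables, let $p$ be the unique joint of $ab$ and $bc|a$. The tables $ab$ and $ac$ agree on $a$, so $p$ is also the joint of $ac$ and $bc|a$. Symmetrically, the tables $ab$, $bc$ and $ac|b$ have a joint $p'$.

Both joints have the same $ab$-marginal. They also have the same conditional $c|ab$, because $bc|a$ and $ac|b$ are compatible. Hence $p=p'$.

However, $J/\{c\}=\{a,\ b,\ b|a,\ a|b\}$ fails the pairwise property by Proposition 2(ii). There is a path $b\to a\to b|a$, but there is none from $b$ to $b|a$ inside $G(\{b\})$. ♦

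For many collections used in practice, this difference disappears.

**Theorem 3.** *Suppose that, among the templates of $J$ with at least two outputs, any two that share an output have the same inputs. Then $J$ has the pairwise property if and only if it satisfies condition (c) of Theorem 2.*

The hypothesis holds for any mixture of marginals and single-output templates. It also holds whenever the output sets are pairwise disjoint.

*Proof.* Sufficiency is part of Theorem 2. For necessity, Proposition 1 lets us assume that $J$ is prime with at least three templates. By Propositions 2 and 3, $J$ satisfies (R1) and every $G(B)$ is strongly connected.

We first show that a template $j$ with $O_j=\{v\}$ shares its output with no other template. Suppose that it does. Inside $G(\{v\})$, an arrow $i\to k$ gives $I_k\subseteq I_i$ if $i$ has a single output, and gives $S_k\subseteq S_i$ if $k$ has a single output.

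If all members of $G(\{v\})$ have a single output, they are identical. Otherwise, those with several outputs have a common input set $I$. A path from $j$ to the first of them gives $I\subseteq I_j$. A path into $j$, taken from the last of them, gives one whose scope contains $S_j$.

In both cases some $h\ne j$ has $I_h\subseteq I_j$ and $S_j\subseteq S_h$. Then $(J\setminus\{j\},\{h,j\})$ is a hinged split, a contradiction. It follows that any two templates sharing an output have the same inputs.

Now let $j,k\in G(B,Y)$. If $I_j=I_k$, they are in contact. Otherwise $O_j\cap O_k=\emptyset$, so $Y\subseteq I_j\cup I_k$. Choose $v\in B\cap O_j$ and $w\in B\cap O_k$. Every member of $G(\{v,w\})$ has input set $I_j$ or $I_k$.

By strong connectivity of this set, some $j'$ with input set $I_j$ covers $I_k$, and some $k'$ with input set $I_k$ covers $I_j$. Then $j,j',k',k$ is a contact walk in $G(B,Y)$. This proves (R3), and Lemma 5 gives (R2). ∎

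A *dependency network* [19] has exactly one template $v|I_v$ for each variable $v$. The members of $I_v$ are the *parents* of $v$.

**Corollary 1.** *A dependency network has the pairwise property if and only if both of the following hold.*

- *(i) Any two variables that are parents of each other have the same scope.*
- *(ii) The parent digraph has no induced directed cycle of length at least three.*

*Proof.* Suppose that (i) fails, so that $v$ and $w$ are parents of each other and some $u$ lies in $S_v\setminus S_w$. Delete all variables other than $u,v,w$.

In any split $(L,R)$ of a dependency network, no output of $R\setminus L$ lies in $S_L$. Here this forces $L=\{u\}$, which can only give a free split. That split would require $u\in I_w$, so the three templates form a prime collection. The two governors of $\{v,w\}$ are not in contact, and the pairwise property fails by Theorem 3.

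If (ii) fails, delete the variables outside the cycle. What remains is strongly connected and fails RIP, so Proposition 2(i) applies.

Conversely, assume (i) and (ii), and group the variables into classes of equal scope. Direct an edge from one class to another when a member of the first is a parent of the members of the second. This digraph has no cycle of length two, by (i). On a shortest longer cycle, choosing in each class a parent of the next would contradict (ii).

The digraph of classes is therefore acyclic, and its classes can be removed in reverse topological order by free splits. Each class has RCP, because its templates have a common scope. ∎

## 5 Conclusions

For strictly positive conditional distributions on finite spaces, we have characterised the collections for which comparing pairs decides compatibility both before and after observations. Apart from pieces with at most two templates, the building blocks are those with the running contact property. On such a block, compatibility reduces to the factorisation test (2). For mixtures of marginals and single-variable conditionals, the same criterion characterises the pairwise property itself.

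We have not characterised the pairwise property without observations for all collections. Propositions 1–3 reduce that question to strongly connected prime collections that satisfy RIP, and Example 3 shows that its answer is strictly broader than condition (c). Our counterexamples also choose the sizes of the spaces, so pairwise tests may suffice more often when these sizes are fixed. Tests on groups of three or more tables are a further open case.

## References

1. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory of Probability and its Applications **7**(2) (1962) 147–163
2. Kellerer, H.: Verteilungsfunktionen mit gegebenen Marginalverteilungen. Z. Wahrscheinlichkeitstheorie **3** (1964) 247–270
3. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. Journal of the ACM **30** (1983) 479–513
4. Atserias, A., Kolaitis, P.G.: Consistency, acyclicity, and positive semirings. arXiv:2009.09488 (2020)
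5. Gyssens, M.: On the complexity of join dependencies. ACM Transactions on Database Systems **11**(1) (1986) 81–108
6. Miranda, E., Zaffalon, M.: Compatibility, coherence and the RIP. In: Uncertainty Modelling in Data Science (SMPS 2018). Springer (2019)
7. Miranda, E., Zaffalon, M.: Compatibility, desirability, and the running intersection property. Artificial Intelligence **283** (2020) 103274
8. Miranda, E., Zaffalon, M.: Coherence graphs. Artificial Intelligence **173**(1) (2009) 104–144
9. Brook, D.: On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. Biometrika **51** (1964) 481–483
10. Besag, J.: Spatial interaction and the statistical analysis of lattice systems. Journal of the Royal Statistical Society B **36** (1974) 192–236
11. Arnold, B.C., Press, S.J.: Compatible conditional distributions. Journal of the American Statistical Association **84** (1989) 152–156
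12. Dachian, S., Nahapetian, B.S.: Description of random fields by means of one-point conditional distributions and some applications. Markov Processes and Related Fields **7** (2001) 193–214
13. Slavkovic, A.B., Sullivant, S.: The space of compatible full conditionals is a unimodular toric variety. Journal of Symbolic Computation **41** (2006) 196–209
14. Ip, E.H., Wang, Y.J.: Canonical representation of conditionally specified multivariate discrete distributions. Journal of Multivariate Analysis **100** (2009) 1282–1290
15. Kuo, K.L., Wang, Y.J.: Iterative conditional replacement algorithm for conditionally specified models. Preprint (2023)
16. Biesel, O.D., McSwiggen, C., Theodosopoulos, T., Titelbaum, M.G.: Topological obstructions to shared priors. arXiv:2512.09124 (2025)
17. Emerson, G.: On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120 (2026)
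18. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (1968)
19. Heckerman, D., Chickering, D.M., Meek, C., Rounthwaite, R., Kadie, C.: Dependency networks for inference, collaborative filtering, and data visualization. Journal of Machine Learning Research **1** (2000) 49–75
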